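# Monotonic convergence of multiplicative algorithms for fully Bayesian optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonic convergence theory of Yu [*Ann. Statist.* **38** (2010) 1593–1606] is carried from criteria based on Fisher information to exact Bayesian criteria. A multiplicative algorithm is constructed that never decreases Lindley's expected information, whatever the model, prior and sample size. For nonlinear regression with normal errors it converges to the global optimum. A related iteration attains efficiency $1-\epsilon$ on $n$ design points in $O(\epsilon^{-3}\log^2n)$ steps, uniformly over regression functions and priors. For linear models with a log-concave prior, the expected posterior covariance of any function of the parameter is shown to be matrix concave in the inverse moment matrix. It follows that the classical algorithm is monotonic for the exact Bayesian A-, c- and D-criteria.

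## 1. Two multiplicative algorithms

Bayesian experimental design is surveyed by Chaloner and Verdinelli (1995) and Rainforth et al. (2024). We study the computation of optimal designs on a finite set $\{x_1,\dots,x_n\}$, $n\ge2$, without large-sample approximations. The parameter $\theta$ has a prior $\pi$ on a standard Borel space, which may be infinite-dimensional. Given $\theta$, responses are independent with distributions $p(y|x_i,\theta)$. A design of size $N$ is an allocation
$$
a\in\Omega_N=\Big\{a\in\mathbb R_+^n:\ \sum_i a_i=N\Big\},
$$
and $w=a/N$ is its design measure. We give meaning to fractional allocations in either of two ways.

**(R)** *Random allocation.* The model is arbitrary, and the numbers of runs at $x_1,\dots,x_n$ are independent Poisson variables with means $a_1,\dots,a_n$. We assume that a single response has finite mutual information with $\theta$.

**(N)** *Normal errors.* A response at $x_i$ has distribution $\mathrm N(\eta_i(\theta),I_k)$. The data are
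$$
Y_i=a_i^{1/2}\eta_i(\theta)+Z_i,\qquad i=1,\dots,n,
$$
with independent standard normal $Z_i$. For integer $a$ this is a sufficient statistic for the exact design. The functions $\eta_i$ are arbitrary, except that each $\eta_i(\theta)$ is nondegenerate and has a finite fourth moment.

Write $Y$ for the data and $I(\cdot\,;\cdot)$ for mutual information. We wish to maximize a criterion $\Phi(a)$ over $\Omega_N$, such as:

(i) the expected information of Lindley (1956), $L(a)=I(\theta;Y)$, whose maximum is denoted by $L^*$;

(ii) the information $L_g(a)=I(g(\theta);Y)$ about a function of interest;

(iii) $-\psi(R)$, where $R=E\operatorname{Cov}(g(\theta)|Y)$. The choices $\psi(R)=\operatorname{tr}R$, $c^\top Rc$ and $\log\det R$ give exact Bayesian A-, c- and D-criteria.

It is customary to replace these by functions of the Fisher information, evaluated at a guess of $\theta$ or averaged over the prior. As Section 5 shows, the resulting efficiency $L(a)/L^*$ can be arbitrarily small.

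Put $d_i(a)=\partial\Phi(a)/\partial a_i$, $d=(d_1,\dots,d_n)^\top$ and $\bar d(a)=\sum_iw_id_i(a)$. Starting allocations always have positive coordinates. The algorithm of Titterington (1976) and Silvey, Titterington and Torsney (1978) is as follows.

**Algorithm I.** Fix $\lambda\in(0,1]$. Given $a=a^{(t)}$, set
$$
a_i^{(t+1)}=N\,\frac{a_i\,d_i^\lambda(a)}{\sum_ja_j\,d_j^\lambda(a)}. \tag{1}
$$

No fixed $\lambda>0$ makes (1) monotonic for $L$ under all priors, even in a linear model with two design points (Section 5). We propose the following replacement.

**Algorithm II.** Fix $\lambda\in(0,1]$. Given $a=a^{(t)}$, find $\nu$ and $s_1,\dots,s_n\ge0$ such that
$$
d_i(s_ia)\le\nu,\ \text{ with equality if }s_i>0;\qquad \sum_ia_is_i=N. \tag{2}
$$
Set $a_i^{(t+1)}=a_i(1-\lambda+\lambda s_i)$. Indices with $a_i=0$, which arise only if $\lambda=1$, are dropped.

To interpret (2), imagine enlarging the whole current experiment by a factor $s$. The value $d_i(sa)$ of a further observation at $x_i$ falls as $s$ grows, and $s_i$ is the factor at which it reaches a common level $\nu$. The weight of $x_i$ is multiplied by this factor. The level is found by a one-dimensional search, and $\Phi$ itself is never evaluated. If $d_i(sa)=s^{p-1}d_i(a)$, as for the $p$th mean criteria, then Algorithm II with $\lambda=1$ is Algorithm I with the traditional exponent $1/(1-p)$.

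The existing theory of Algorithm I concerns other criteria. Yu (2010a) proved monotonicity when $-\Phi$ is an increasing concave function of the inverse Fisher information, and asked for Bayesian extensions; see also Zhao (2025). Yu (2010b) treated the prior average of the log determinant of the Fisher information. Rates are known for D-optimality [Cohen et al. (2019)] and for a class of logarithmically homogeneous objectives [Chu and Li (2026)].

For $L$ itself, greedy selection gives exact designs within a factor $1-1/e$ of the best [Nemhauser, Wolsey and Fisher (1978), Krause and Guestrin (2005)], and gradient flows over design distributions have been proposed [Sharrock (2026)]. Under (N), concavity of $L$ is known in information theory [Payaró and Palomar (2009)]. Lozano, Tulino and Verdú (2006) found the optimum when the $\eta_i(\theta)$ are independent, and Pérez-Cruz, Rodrigues and Verdú (2010) gave fixed-point conditions for coupled linear channels. General convex optimization methods therefore apply under (N), but their standard bounds involve gradient or curvature constants that grow with the signal-to-noise ratio. Under (R), concavity can fail [Kireeva and Mourrat (2023)].

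## 2. Main results

Our condition is that $\Phi$ be continuously differentiable on $\mathbb R^n_+$ and have *diminishing returns*:
$$
a\le b\ \text{ coordinatewise}\quad\Longrightarrow\quad d_i(a)\ge d_i(b),\qquad i=1,\dots,n. \tag{3}
$$
Neither concavity nor homogeneity is assumed.

**Theorem 1 (Monotonicity for every model and prior).** *Lindley's criterion satisfies (3) under both (R) and (N). For any criterion satisfying (3), the system (2) has a solution. With any solution and any $\lambda\in(0,1]$, Algorithm II gives*
$$
\Phi(a^{(t+1)})\ge\Phi(a^{(t)}).
$$
*The inequality is strict unless $d_i(a^{(t)})$ is constant on the support of $a^{(t)}$.*

Some cases illustrate the scope of the result.

(i) Under (R), $d_i(a)$ is the expected information from one more run at $x_i$. The theorem covers logistic regression, mixtures and nonregular models alike.

(ii) Under (N), $d_i(a)=\frac12E\operatorname{tr}\operatorname{Cov}(\eta_i(\theta)|Y)$, an exact counterpart of the variance function of classical design theory.

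(iii) Under (N), nuisance parameters are allowed. Keep $d_i$ as in (ii), and let
$$
e_i(a)=\tfrac12E\operatorname{tr}\operatorname{Cov}(\eta_i(\theta)\,|\,Y,g(\theta)).
$$
If $d_i(s_ia)$ is replaced by $d_i(s_ia)-e_i(a)$ in (2), the algorithm is monotonic for $L_g$ (Section 3). Taking $g$ to be a model indicator gives an algorithm for model discrimination.

Our second result identifies a large class of exact Bayesian problems for which Algorithm I needs no modification.

**(L)** *Linear model with log-concave prior.* This is (N) with $\theta\in\mathbb R^m$, a log-concave prior density and $\eta_i(\theta)=A_i^{1/2}\theta$. The $A_i$ are nonzero and nonnegative definite, and $\sum_iA_i>0$.

Ordinary regression has $A_i=x_ix_i^\top$. Admissible priors include Laplace priors, and normal or uniform priors restricted by convex constraints. Matrix inequalities refer to the Loewner order.

Let $M(a)=\sum_ia_iA_i$ be nonsingular and put $\Sigma=M^{-1}(a)$. The least squares estimator $\hat\theta=\theta+\Sigma^{1/2}Z$ is sufficient, so every criterion is a function of $\Sigma$.

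**Theorem 2 (Concavity of Bayes risk).** *Assume (L). Let $g(\theta)$ be any vector-valued function with finite nonsingular prior covariance, and put $R(\Sigma)=E\operatorname{Cov}(g(\theta)|\hat\theta)$. Then $R$ is continuously differentiable and increasing on positive definite matrices, and*
$$
R(\alpha\Sigma_1+(1-\alpha)\Sigma_2)\ \ge\ \alpha R(\Sigma_1)+(1-\alpha)R(\Sigma_2),\qquad 0\le\alpha\le1. \tag{4}
$$
*The function $\Sigma\mapsto-I(\theta;\hat\theta)$ is also increasing and concave.*

*Consequently, let $\Phi=L$, or $\Phi=-\psi(R)$ with $\psi$ differentiable, increasing and concave. For $0<\lambda\le1$, the step (1) does not decrease $\Phi$, provided its denominator is nonzero and $M$ is nonsingular before and after the step.*

Concavity along a ray $\Sigma=\tau\Sigma_0$ follows from Wibisono and Jog (2018) for the information, and from Klartag and Putterman (2023) for the risk. Moving weight between design points changes $\Sigma$ in indefinite directions, and it is these directions that are new in (4).

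Section 3 proves both theorems. Section 4 proves global convergence of Algorithm II under (N), and an iteration bound that does not depend on the model, the prior or the sample size. Under (L) it also gives a rate for Algorithm I, and shows that rounding to an exact design costs at most $m-1$ runs.

## 3. Why the algorithms are monotonic

Yu (2010a) explained Algorithm I by optimizing jointly over the design and a linear estimator. Linear estimators do not describe exact Bayesian criteria, and we use another auxiliary variable: the order in which observations are taken. For $a>0$ and $b\ge0$, define
$$
G(b,a)=\Phi(0)+\sum_ia_i\int_0^{b_i/a_i}d_i(sa)\,ds. \tag{5}
$$

**Problem P1.** Maximize $\Phi(b)$ over positive $b\in\Omega_N$.

**Problem P2.** Maximize $G(b,a)$ over positive $b\in\Omega_N$ and $a\in\Omega_N$.

Think of an unending experiment in which observations accrue at $x_i$ at rate $a_i$. Credit each observation with the information it adds to all earlier ones. Then $G(b,a)$ totals the credits of the first $b_i$ observations at each $x_i$. Deleting the remaining observations can only increase these credits, which suggests that
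$$
\Phi(b)\ge G(b,a),\qquad \Phi(a)=G(a,a). \tag{6}
$$

To prove (6), follow the path $b_i(s)=\min(sa_i,b_i)$ from $0$ to $b$. Since $b(s)\le sa$, condition (3) gives
$$
\Phi(b)-\Phi(0)=\sum_ia_i\int_0^{b_i/a_i}d_i(b(s))\,ds\ \ge\ \sum_ia_i\int_0^{b_i/a_i}d_i(sa)\,ds.
$$
If $b=a$, then $b(s)=sa$ for $s\le1$, and equality holds. Thus Problem P2 reduces to Problem P1 on maximizing over $a$.

Inequality (6) is a continuous form of the greedy bound of Edmonds (1970); see Bach (2019). Iyer, Jegelka and Bilmes (2013) use such bounds for ascent on set functions. What matters here is the proportional schedule $sa$, which makes the bound tangent to $\Phi$ in every coordinate.

**Proof of Theorem 1.** Let $a=a^{(t)}$. By restricting to its support, assume $a>0$. We have
$$
\partial G(b,a)/\partial b_i=d_i(b_ia/a_i),
$$
which is continuous and nonincreasing in $b_i$. Hence $G(\cdot,a)$ is separable and concave. It has a maximizer $b$ on $\Omega_N$, and (2) is the necessary and sufficient Kuhn–Tucker condition for $b_i=a_is_i$ to be one. Since $a^{(t+1)}=(1-\lambda)a+\lambda b$,
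$$
\begin{aligned}
\Phi(a^{(t+1)})&\ge G(a^{(t+1)},a)&&\text{[by (6)]}\\
&\ge\Phi(a)+\lambda\{G(b,a)-G(a,a)\}&&\text{[by concavity and (6)]}\\
&\ge\Phi(a).
\end{aligned} \tag{7}
$$
The last inequality is strict unless $a$ maximizes $G(\cdot,a)$, that is, unless all $d_i(a)$ are equal.

It remains to verify (3) for $L$. Under (R), let $D_r$ be the data from the exact design with counts $r=(r_1,\dots,r_n)$, and let $Y_i'$ be a further response at $x_i$. Conditional independence and the chain rule give
$$
I(\theta;D_r,Y_i')-I(\theta;D_r)=I(\theta;Y_i')-I(D_r;Y_i').
$$
This increment lies in $[0,I(\theta;Y_i')]$ and is nonincreasing in $r$. Differentiating the Poisson series for $L(a)$ shows that $d_i(a)$ is its expectation over $r$. Thus $d_i$ is continuous, and (3) holds because the counts increase stochastically with $a$.

Under (N) we use the following known identities [Guo, Shamai and Verdú (2005), Payaró and Palomar (2009), Reeves, Pfister and Dytso (2018)]. If $E|\xi|^4<\infty$, then $J(M)=I(\xi;M^{1/2}\xi+Z)$ is twice differentiable for $M>0$. Its derivatives in a symmetric direction $H$ are
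$$
J'[H]=\tfrac12E\operatorname{tr}(CH),\qquad J''[H,H]=-\tfrac12E\operatorname{tr}(CHCH), \tag{8}
$$
where $C$ is the posterior covariance of $\xi$.

Take $\xi$ to be the stacked vector of the $\eta_i(\theta)$, and $M=\operatorname{Diag}(a)\otimes I_k$. In terms of the blocks of $C$,
$$
d_i=\tfrac12E\operatorname{tr}C_{ii},\qquad \frac{\partial^2L}{\partial a_i\partial a_j}=-\tfrac12E\operatorname{tr}(C_{ij}C_{ij}^\top)\le0. \tag{9}
$$
The Hessian is negative semidefinite by (8). It is bounded because $E\operatorname{tr}C^2\le E|\xi|^4$. Also, $L$ is continuous at the boundary, since
$$
0\le L(a+b)-L(a)\le L(b)\le\tfrac12\sum_ib_iE|\eta_i(\theta)|^2,\qquad a,b\ge0.
$$
So $L$ is concave on $\mathbb R_+^n$, has a Lipschitz gradient there, and satisfies (3). $\square$

For case (iii) of Section 2, write $L_g(a)=L(a)-I(\theta;Y|g(\theta))$. The subtracted term is an average of Lindley criteria, so it is concave, with gradient $e(a)$. Hence
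$$
L_g(b)-L_g(a)\ge G(b,a)-G(a,a)-e(a)^\top(b-a),
$$
where $G$ is formed from $L$. The modified system maximizes the right-hand side, and the argument of (7) applies.

The bound (6) cannot be improved using only (3) and the curves $s\mapsto d_i(sa)$. Indeed, $G(\cdot,a)$ itself satisfies (3) and has the same curves. Among all updates based on these curves, Algorithm II with $\lambda=1$ therefore has the largest increase guaranteed by (3).

**Proof of Theorem 2.** First let $g$ be scalar and bounded. Let $p=e^{-V}$ be the density of $\hat\theta$, let $f(z)=E[g(\theta)|\hat\theta=z]$, and let $C$ be the posterior covariance of $\theta$. The posterior is an exponential family with natural parameter $\Sigma^{-1}z$, so
$$
\nabla f=\Sigma^{-1}\operatorname{Cov}(\theta,g|\hat\theta=z),\qquad \nabla^2V=\Sigma^{-1}-\Sigma^{-1}C\Sigma^{-1}. \tag{10}
$$
Convolution preserves log-concavity [Prékopa (1973)]. Therefore
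$$
\nabla^2V\ge0,\qquad C\le\Sigma. \tag{11}
$$

We record the regularity needed below. The posterior is log-concave with covariance at most $\Sigma$, so its central moments of each order are bounded in $z$. The derivatives of $f$, and those of $V$ of order at least two, are expressible through posterior cumulants and are thus bounded. Hence $\nabla V$ grows at most linearly. Finally, $p$ decays exponentially because $\pi$ has an exponential moment. These bounds are locally uniform in $\Sigma$. They justify the following differentiations and integrations by parts.

Move along $\Sigma+\tau H$, where $H$ is symmetric and possibly indefinite. Dots denote derivatives in $\tau$. Put
$$
\Delta_H=\operatorname{tr}(H\nabla^2),\qquad u=H\nabla f,\qquad \Gamma=u^\top\nabla f,\qquad \delta=\operatorname{div}u-u^\top\nabla V.
$$
Since $p\delta=\operatorname{div}(pu)$, we have $\int p\,u^\top\nabla h=-\int p\,h\delta$. Both $p$ and $pf$ are Gaussian convolutions, so both solve $\partial_\tau=\frac12\Delta_H$. It follows that
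$$
\dot f=\tfrac12\operatorname{div}u-u^\top\nabla V=\delta-\tfrac12\operatorname{div}u.
$$
Now $R=Eg^2-\int pf^2$ and $\frac12\Delta_H(f^2)=f\operatorname{div}u+\Gamma$. Hence
$$
\dot R=-\int p\,\{\tfrac12\Delta_H(f^2)+2f\dot f\}=-\int p\,(\Gamma+2f\delta)=\int p\,\Gamma. \tag{12}
$$
This is nonnegative when $H\ge0$, so $R$ is increasing.

Let $U=H\nabla^2f$ be the Jacobian of $u$. Then $\frac12\Delta_H\Gamma=\operatorname{tr}U^2+u^\top\nabla\operatorname{div}u$, and differentiating (12) gives
$$
\ddot R=\int p\,\{\tfrac12\Delta_H\Gamma+2u^\top\nabla\dot f\}
=\int p\,\{\operatorname{tr}U^2+2u^\top\nabla\delta\}
=\int p\,\{\operatorname{tr}U^2-2\delta^2\}.
$$
For indefinite $H$, the term $\operatorname{tr}U^2$ has no definite sign. It can be eliminated by two integrations by parts, which give Bochner's identity:
$$
\begin{aligned}
\int p\,\delta^2&=-\sum_{j,l}\int p\,u_j\{\partial_j\partial_lu_l-(\partial_ju_l)\partial_lV-u_l\,\partial_j\partial_lV\}\\
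&=\int p\,\{\operatorname{tr}U^2+u^\top(\nabla^2V)u\}.
\end{aligned}
$$
Combining the last two displays with (11), we obtain
$$
\ddot R=-\int p\,\{\delta^2+u^\top(\nabla^2V)u\}\le0. \tag{13}
$$

Next let $g$ be square integrable. The risk is a quadratic form in $g$, bounded by $Eg^2$. The matrix $E[\nabla f\nabla f^\top]$, which is the gradient of $R$ by (12), is also a quadratic form in $g$. By (10), (11) and the Cauchy–Schwarz inequality,
$$
0\le E[\nabla f\nabla f^\top]\le(Eg^2)\,\Sigma^{-1}.
$$
So the risks of truncations of $g$ converge locally uniformly in $\Sigma$, together with their gradients. Continuous differentiability, monotonicity and concavity pass to the limit. For vector $g$, apply the scalar result to every $c^\top g$. This proves (4).

For the information, put $M=\Sigma^{-1}$ and $B=MHM$. Then $\dot M=-B$ and $\ddot M=2B\Sigma B$. By (8) and (11),
$$
\frac{d^2}{d\tau^2}I(\theta;\hat\theta)=E\operatorname{tr}(CB\Sigma B)-\tfrac12E\operatorname{tr}(CBCB)\ge0.
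$$
The first derivative, $-\frac12E\operatorname{tr}(CB)$, is nonpositive when $H\ge0$.

Finally, $R>0$ because the posterior is equivalent to the prior. For each stated criterion, $-\Phi$ is thus a differentiable, increasing and concave function of $M^{-1}(a)$. Theorem 1 of Yu (2010a) states that, for any such function and $0<\lambda\le1$, a well-defined step (1) between nonsingular moment matrices does not decrease $\Phi$. $\square$

By (10) and (12), the multipliers for $\Phi=-\psi(R)$ are
$$
d_i(a)=E\operatorname{tr}\{\psi'(R)\operatorname{Cov}(g,\theta|Y)\,A_i\operatorname{Cov}(\theta,g|Y)\}.
$$

## 4. Global convergence and its rate

Under (N), concavity shows that $a$ maximizes $L$ if and only if $\max_id_i(a)=\bar d(a)$.

**Theorem 3 (Global convergence).** *Assume (N), and apply Algorithm II to $L$ with $0<\lambda<1$. Then $L(a^{(t)})\uparrow L^*$, every limit point of $a^{(t)}$ is optimal, and $\max_id_i(a^{(t)})/\bar d(a^{(t)})\to1$.*

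**Proof.** We first bound the gain in one step. Write $a=a^{(t)}$, $b_i=a_is_i$ and $h_i(r)=d_i(ra/a_i)$. Let $\gamma=\min_id_i(N,\dots,N)$. It is positive because the posterior is equivalent to the prior and $\eta_i(\theta)$ is nondegenerate.

By (3), $h_i(a_i)\ge\gamma$ for all $i$. Some index $j$ has $b_j\le a_j$, so $\nu\ge h_j(b_j)\ge\gamma$. If $b_i>a_i$, then $h_i(b_i)=\nu$. In all cases, therefore, $h_i\ge\gamma$ between $a_i$ and $b_i$. On that interval, (9) gives
$$
h_i'(r)\le-\tfrac12E\operatorname{tr}C_{ii}^2\le-\frac2k\,h_i^2(r)\le-\frac{2\gamma^2}k.
$$
Using (2) and $\sum_i(b_i-a_i)=0$, we get
$$
G(b,a)-G(a,a)=\sum_i\int_{a_i}^{b_i}\{h_i(r)-\nu\}\,dr\ge\frac{\gamma^2}{k}|b-a|^2.
$$
Since $L$ is bounded on $\Omega_N$, (7) implies that $b-a\to0$ as $t\to\infty$. In particular, the set $\mathcal A$ of limit points is compact and connected.

The levels $\nu_t$ lie in $[\gamma,\max_id_i(0)]$. Suppose $(a^{(t)},\nu_t)\to(\hat a,\hat\nu)$ along a subsequence. If $\hat a_i>0$, then $s_i\to1$, and (2) gives
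$$
d_i(\hat a)=\hat\nu\qquad\text{whenever }\hat a_i>0. \tag{14}
$$

We next show that $d$ is constant on $\mathcal A$. The Hessian of $-L$ lies between $0$ and $\beta I_n$ for some $\beta$. Integrating it along a segment, and extending to the boundary by continuity, gives
$$
|d(a)-d(a')|^2\le\beta\,\{d(a)-d(a')\}^\top(a'-a).
$$
If $a,a'\in\mathcal A$ have the same support, the right-hand side vanishes by (14). Thus $d$ takes finitely many values on the connected set $\mathcal A$, and so has a single value $d^\infty$ there.

By (14), $\hat\nu=\hat a^\top d^\infty/N$. This is continuous in $\hat a$ and always equals a coordinate of $d^\infty$. It too has a single value, $\nu^\infty$. Hence $d(a^{(t)})\to d^\infty$ and $\nu_t\to\nu^\infty$.

Suppose $d_i^\infty>\nu^\infty$ for some $i$. Then $s_i>1$ for all large $t$. Since $\lambda<1$, the sequence $a_i^{(t)}$ is positive, and it is eventually increasing. So $\hat a_i>0$, contradicting (14). Therefore $\max_id_i^\infty=\nu^\infty=\bar d(\hat a)$ on $\mathcal A$, which proves all the assertions. $\square$

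We turn to explicit bounds, which rest on the following lemma. For logarithmically homogeneous criteria, rates under corresponding curvature conditions are due to Chu and Li (2026). Lindley's criterion is not homogeneous, and the argument below does not need it to be.

**Lemma 1.** *Let $\Phi$ be concave and continuously differentiable on $\mathbb R^n_+$, with $d(a)>0$ for $a>0$. Suppose $\Phi$ is convex in $(\log a_1,\dots,\log a_n)$. Let $a^*$ maximize $\Phi$ on $\Omega_N$. Then Algorithm I is monotonic and, from the uniform allocation,*
$$
\Phi(a^*)-\Phi(a^{(t)})\le\frac{N\bar d(a^*)\log n}{\lambda(t+1)}.
$$
*Moreover, $a^{(t)}$ converges to a maximizer.*

**Proof.** Convexity in the logarithms gives
$$
\Phi(b)\ge\Phi(a)+\sum_{i:a_i>0}a_id_i(a)\log(b_i/a_i) \tag{15}
$$
for positive $a,b$. By continuity, it holds whenever $a$ and $b$ have the same support. Write $a=a^{(t)}$, $d_i=d_i(a)$ and $\bar d=\bar d(a)$. Since $\sum_jw_jd_j^\lambda\le\bar d^{\,\lambda}$,
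$$
\log(a_i^{(t+1)}/a_i)\ge\lambda\log(d_i/\bar d). \tag{16}
$$
Monotonicity follows from (15), (16) and $\sum_iw_id_i\log(d_i/\bar d)\ge0$.

Now put $b_i=a_i^*\bar d/d_i$. Then $d^\top(b-a)=0$, so $\Phi(b)\le\Phi(a)$ by concavity. Apply (15) at $a^*$, recalling that $d_i(a^*)=\bar d(a^*)$ on the support of $a^*$. This yields
$$
\Phi(a^*)-\Phi(a)\le N\bar d(a^*)\sum_iw_i^*\log(d_i/\bar d). \tag{17}
$$
Let $K_t=\sum_iw_i^*\log(w_i^*/w_i^{(t)})$. By (16), the sum in (17) is at most $(K_t-K_{t+1})/\lambda$. Summing over iterations, and using monotonicity and $K_0\le\log n$, proves the bound.

Every limit point is therefore a maximizer, and we may take one as $a^*$. Here $\bar d(a^*)>0$: otherwise $a^*$ would maximize $\Phi$ on all of $\mathbb R^n_+$, contrary to $d>0$. So $K_t$ is nonincreasing. It tends to zero along a subsequence, and hence $a^{(t)}\to a^*$. $\square$

For a general prior, $L$ is not convex in the logarithms. We restore that property in three steps. A small pilot design bounds the gradient, averaging over the sample size bounds the curvature in terms of the gradient, and a constant added to the multipliers absorbs this curvature.

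**Algorithm III.** Fix $0<\epsilon<1/3$, put $T=\lceil\log_2n\rceil$, and let $d$ be the gradient of $L$.

1. Run Algorithm I with $\lambda=1$ from the uniform allocation of size $\epsilon N/T$. Let $a^\circ$ be the sum of iterates $0,\dots,T-1$, and put $\mu=\max_id_i(a^\circ)$.
2. Start afresh from the uniform allocation of size $(1-\epsilon)N$. Keeping this size fixed, iterate
$$
a_i^{(t+1)}\propto a_i^{(t)}\Big\{\mu+\int_0^1s^{1/\epsilon}\,d_i(a^\circ+sa^{(t)})\,ds\Big\}. \tag{18}
$$

**Theorem 4 (Uniform iteration bound).** *Under (N), for every regression function, prior and sample size,*
$$
L(a^\circ+a^{(t)})\ge(1-3\epsilon)L^*\qquad\text{whenever}\qquad t\ge2\epsilon^{-3}\lceil\log_2n\rceil\log n.
$$

Bounds that are polylogarithmic in $n$ and free of scale parameters are familiar for positive linear programs [Luby and Nisan (1993)]. The pooling in step 1 adapts the averaging of iterates in Cohen et al. (2019).

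**Proof.** By (3) and $L(0)=0$,
$$
a^\top d(a)\le L(a),\qquad L(sa)\ge sL(a)\quad(0\le s\le1). \tag{19}
$$
Over $T$ iterations of step 1, no weight grows by a factor exceeding $n\le2^T$. So for each $i$, one of the pooled iterates $b$ satisfies $d_i(b)\le2\bar d(b)$. Since $a^\circ\ge b$ and $L(b)\le L^*$, (3) and (19) give
$$
\mu\le\frac{2TL^*}{\epsilon N}. \tag{20}
$$

Put $\kappa=1/\epsilon$, and define
$$
F(a)=\int_0^1L(a^\circ+sa)\,\kappa s^{\kappa-1}ds,\qquad \Phi(a)=F(a)+\kappa\mu\sum_ia_i.
$$
Then
$$
\partial_iF=\kappa\int_0^1s^\kappa d_i(a^\circ+sa)\,ds\le\mu,
$$
and (18) is Algorithm I for the concave function $\Phi$, with $\lambda=1$. All second partial derivatives of $\Phi$ are nonpositive. Integration by parts gives
$$
\sum_ja_j|\partial_i\partial_j\Phi|
=-\kappa\int_0^1s^{\kappa+1}\frac{d}{ds}d_i(a^\circ+sa)\,ds
\le(\kappa+1)\,\partial_iF\le\partial_i\Phi.
$$
The Hessian of $\Phi$ in logarithmic coordinates is
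$$
\operatorname{Diag}(a_i\partial_i\Phi)+(a_ia_j\partial_i\partial_j\Phi)_{i,j}.
$$
It is diagonally dominant with nonnegative diagonal, hence nonnegative definite. Lemma 1 therefore applies with size $(1-\epsilon)N$. By (20), its constant is at most
$$
(1-\epsilon)N(\kappa+1)\mu\le2TL^*/\epsilon^2.
$$
The linear part of $\Phi$ is constant on allocations of fixed size. Thus, for the stated $t$, $F(a^{(t)})$ is within $\epsilon L^*$ of its maximum. If $a^*$ maximizes $L$ on $\Omega_N$, then (19) gives
$$
L(a^\circ+a^{(t)})\ge F(a^{(t)})\ge F((1-\epsilon)a^*)-\epsilon L^*\ge\Big(\frac{1-\epsilon}{1+\epsilon}-\epsilon\Big)L^*\ge(1-3\epsilon)L^*.\qquad\square
$$

For log-concave priors these modifications are unnecessary.

**Corollary 1.** *Under (L), Algorithm I for $L$, started at the uniform allocation, converges to an optimal design, and*
$$
L^*-L(a^{(t)})\le\min\{m/2,\,L^*\}\,\frac{\log n}{\lambda(t+1)}.
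$$

**Proof.** Move along $a_ie^{\tau v_i}$, and put $M_j=\sum_ia_iv_i^jA_i$ for $j=0,1,2$. The matrix
$$
\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}=\sum_ia_i\begin{pmatrix}1&v_i\\v_i&v_i^2\end{pmatrix}\otimes A_i
$$
is nonnegative definite. With (11), this gives $M_2\ge M_1M_0^{-1}M_1\ge M_1CM_1$. By (8),
$$
\ddot L=\tfrac12E\operatorname{tr}\{C(M_2-M_1CM_1)\}\ge0,
$$
so Lemma 1 applies. Also, $N\bar d(a)=\frac12E\operatorname{tr}(CM_0)\le m/2$ for positive $a$, and hence at $a^*$ by continuity. The bound $N\bar d(a^*)\le L^*$ follows from (19). $\square$

Theorem 2 also controls the passage to exact designs. We use the volume-rescaled sampling of Dereziński, Warmuth and Hsu (2022).

**Corollary 2 (Exact designs).** *Assume (L) with $A_i=x_ix_i^\top$. Let $N\ge m$ be an integer and let $M(w)>0$. Draw $(i_1,\dots,i_N)$ with probability proportional to*
$$
\det(S)\prod_{j=1}^Nw_{i_j},\qquad S=\sum_{j=1}^Nx_{i_j}x_{i_j}^\top,
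$$
*and let $r$ be the resulting exact design. Then every criterion in Theorem 2 satisfies*
$$
E\,\Phi(r)\ge\Phi((N-m+1)w).
$$
*In particular, if $w=w^{(t)}$ comes from Corollary 1 with $\lambda=1$, then*
$$
E\,L(r)\ge\Big(1-\frac{m-1}N\Big)\Big(1-\frac{\log n}{t+1}\Big)L^*.
$$

**Proof.** We recall the moment calculation of the cited authors. Let $E_0$ refer to independent draws from $w$. The Cauchy–Binet formula gives
$$
E_0\det S=\frac{N!}{(N-m)!}\det M(w),\qquad E_0\operatorname{adj}S=\frac{N!}{(N-m+1)!}\operatorname{adj}M(w).
$$
Since $\operatorname{adj}S\ge0$,
$$
ES^{-1}=\frac{E_0[\operatorname{adj}S;\ \det S>0]}{E_0\det S}\le\frac{M^{-1}(w)}{N-m+1}.
$$
By Theorem 2, $\Phi$ is convex and decreasing in the inverse moment matrix. Jensen's inequality proves the first claim. The second follows from (19) and Corollary 1. $\square$

Thus $N$ of order $m/\epsilon$ suffices for efficiency $1-\epsilon$, whatever the log-concave prior. Guarantees obtained by approximating $M(w)$ from below in the Loewner order require $N$ of order $m/\epsilon^2$ [Allen-Zhu et al. (2021)].

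## 5. Further remarks and examples

Our first example shows why exact criteria matter. Let $\theta$ be uniform on $[0,2\pi)$, let $q\ge2$ be an integer, and take
$$
\eta_i(\theta)=(\cos q^i\theta,\ \sin q^i\theta)^\top,\qquad N=n.
$$
The Fisher information at $x_i$ is $q^{2i}$ for every $\theta$. Any strictly increasing criterion based on it, whether local or averaged over the prior, puts all runs at $x_n$. That design has $L\le\log(1+n/2)$, by the Gaussian entropy bound.

As $q\to\infty$, the angles $q^i\theta$ modulo $2\pi$ converge in law to independent uniform variables. By lower semicontinuity of mutual information, the uniform design has $\liminf_qL\ge cn$ for an absolute constant $c>0$. The efficiency of the Fisher-optimal design can therefore be arbitrarily small. Theorem 4 holds uniformly in $q$.

The second example shows why Algorithm I must be modified. Let $n=2$ and $\eta_i(\theta)=\theta_i$, where $\theta_1,\theta_2$ are independent and uniform on $\{-1,1\}$. Then $L(a)=\ell(a_1)+\ell(a_2)$ with $\ell$ strictly concave. Estimating $\theta_i$ by the sign of $Y_i$ shows that $\ell'(r)\le e^{-r/2}$. Consequently $\rho(r)=-r\ell''(r)/\ell'(r)$ is unbounded.

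In the coordinate $\log(a_1/a_2)$, the map (1) has derivative $1-\lambda\rho(N/2)$ at the optimum. Given $\lambda>0$, choose $N$ with $\lambda\rho(N/2)>2$. Every nonoptimal design close enough to the optimum is then moved farther away, and $L$ decreases. By contrast, (6) is an equality for separable criteria, so Algorithm II with $\lambda=1$ finds the optimum in one step.

Our global results have two limits. First, for Bayes risks we prove monotonicity only, and local optima do occur. Take $\theta\sim\mathrm N(0,I_4)$, $\eta_i=\theta_i$ and $g=2\theta_1\theta_2+\theta_3\theta_4$. The risk is $5-4\rho_1\rho_2-\rho_3\rho_4$, where $\rho_i=a_i/(1+a_i)$. The design $(0,0,N/2,N/2)$ is a local minimizer but not a global one.

Second, under (R) we do not prove global optimality. A weaker guarantee holds if Algorithm II is confined to $\{b\in\Omega_N:b_i\ge\epsilon N/n\}$, by starting there and maximizing $G(\cdot,a)$ over that set. By (7) and continuity, each limit point $\hat a$ maximizes $G(\cdot,\hat a)$ there. So $d(\hat a)^\top(b-\hat a)\le0$ for all feasible $b$. Taking $b_i=(1-\epsilon)a_i^*+\epsilon N/n$ and using (3) and (19), we obtain
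$$
(1-\epsilon)L^*\le L(b)\le L(\hat a+b)\le L(\hat a)+d(\hat a)^\top b\le2L(\hat a).
$$
This is the stationary-point argument of Hassani, Soltanolkotabi and Karbasi (2017).

Finally, the iteration bounds treat the multipliers as known. In practice they are posterior expectations and must be simulated. Under (N), draw $\theta$ from the prior, $Y$ given $\theta$, and $\theta'$ from the posterior given $Y$. Then
$$
d_i(a)=\tfrac14E|\eta_i(\theta)-\eta_i(\theta')|^2,
$$
so one posterior draw gives unbiased estimates at all $n$ points, with no estimate of a marginal likelihood.

Errors in the multipliers do not accumulate in Lemma 1. If $\lambda=1$ and each is accurate to a factor $e^{\pm\zeta}$, then (16) loses at most $2\zeta$. By (17) and concavity, the average of $a^{(0)},\dots,a^{(t)}$ has criterion value within
$$
N\bar d(a^*)\{\log n/(t+1)+2\zeta\}
$$
of the optimum. The cost of posterior sampling depends on the model and is not analyzed here.
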